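# Global convergence of the affine scaling algorithm for degenerate indefinite quadratic programming problems: the critical step-size 3√2/5

Claude

*Autonomous unpublished manuscript*

We study the affine scaling algorithm that minimizes a quadratic function, possibly indefinite, over successive Dikin ellipsoids of a pointed polyhedron. Suppose that the step-sizes lie in a compact subinterval of $(0,3\sqrt2/5)$ and that the objective values of the iterates are bounded below. We prove that the algorithm either stops at a global minimizer or converges, together with its dual estimates, to a Karush–Kuhn–Tucker pair satisfying the weak second-order necessary condition. No nondegeneracy condition is needed. The constant $3\sqrt2/5=0.8485\ldots$ cannot be increased: for every step-size strictly between it and 1, there is a box-constrained problem in three variables with a nonconvergent run.

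## 0. Introduction

Dikin's affine scaling algorithm [3] was carried over to quadratic programming (QP) by Dikin and Zorkaltsev [5] and Ye [20]. Each iteration minimizes the objective over an ellipsoid inscribed in the feasible region, and the scaled radius of this ellipsoid is called the step-size. The subproblem remains tractable for an indefinite objective [11, 21], so the algorithm applies to general QP.

For convex objectives its global behavior is well understood. Sun [13] proved convergence without nondegeneracy conditions for very small step-sizes depending on the data. Tsuchiya [18] reached the step-size 1/8 for strictly convex problems under dual nondegeneracy. Monteiro and Tsuchiya [9] then proved convergence of the iterates and the dual estimates for convex QP, with any fixed step-size below 1 and without nondegeneracy conditions.

Less is known without convexity. The results of Ye [21] and of Bonnans and Bouhtou [1] on optimality of the limit use nondegeneracy assumptions, as do those of Monteiro and Wang [10] for convex or concave objectives. The closest work is that of Tseng [15]. He showed that the objective values either diverge or converge Q-linearly. He also proved convergence of the iterates to a point satisfying the first-order and weak second-order conditions, for box constraints and under a rank dominance condition on the Hessian. To our knowledge, it has remained open whether the iterates converge for an arbitrary Hessian and polyhedron, and whether their limit must be stationary.

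We answer both questions, except for convergence at a single step-size. For infinite runs with objective values bounded below and step-sizes bounded away from 0 and 1, we show the following.

- The iterates and the dual estimates converge if the step-sizes have an upper bound less than $3\sqrt2/5$. This removes convexity and dual nondegeneracy from the theorem of [18] and enlarges its step-size.
- A limit of the iterates, when it exists, is always stationary.
- The iterates can oscillate for every fixed step-size in $(3\sqrt2/5,1)$. Thus the range of step-sizes in [9] does not extend to indefinite problems.

Our potential function is a multiplicative variant of Tsuchiya's local Karmarkar potential function [17, 18]. The threshold is analogous to the value 2/3 for convergence of the dual estimates of the long-step algorithm for linear programming, found by Tsuchiya and Muramatsu [19] and shown to be sharp by Hall and Vanderbei [6]. In the convex theory one first proves that the iterates converge, and then works near the limit. That order is not available here. We identify the constraints that enter the potential without knowing a limit (section 3), prove that the dual estimates have finite length, and only then deduce convergence of the iterates (section 4).

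## 1. Problem and the main results

Let $Q$ be any symmetric $n\times n$ matrix, let $A=(a_1,\ldots,a_m)\in\mathbb R^{n\times m}$, and consider

$$\text{minimize } F(x)=\tfrac12x^TQx+c^Tx,\qquad\text{subject to } \xi(x):=A^Tx-b\ge0. \tag{1.1}$$

Our only assumption on the problem is:

**(A1)** $\operatorname{Rank}(A)=n$, and there is an interior point, that is, a point with $\xi(x)>0$.

Write $g(x)=Qx+c$, and let $[\xi]$ be the diagonal matrix with diagonal $\xi$. At an interior iterate $x^k$ put

$$\xi^k=\xi(x^k),\quad G_k=A[\xi^k]^{-2}A^T,\quad \langle h,h'\rangle_k=h^TG_kh',\quad \|h\|_k^2=\langle h,h\rangle_k .$$

The next iterate $x^{k+1}=x^k+d^k$ is any global solution of

$$\text{minimize } F(x),\qquad\text{subject to } \|x-x^k\|_k\le\mu_k, \tag{1.2}$$

where $0<\mu_{\min}\le\mu_k\le\mu_{\max}<1$. A feasible point of (1.2) is a global solution if and only if, for some $\lambda_k\ge0$,

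$$g(x^{k+1})+\lambda_kG_kd^k=0,\qquad Q+\lambda_kG_k\succeq0,\qquad \lambda_k(\mu_k-\|d^k\|_k)=0 . \tag{1.3}$$

The solution is unique if $Q+\lambda_kG_k\succ0$; see [11]. If $\lambda_k=0$, then $x^{k+1}$ minimizes $F$ over $\mathbb R^n$ and the algorithm stops. Otherwise we define the scaled step and the *dual estimate* by

$$u^k=-[\xi^k]^{-1}A^Td^k,\qquad y^{k+1}=\lambda_k[\xi^k]^{-1}u^k .$$

Then $\|u^k\|=\mu_k$, where $\|\cdot\|$ is the Euclidean norm, and

$$\xi_i^{k+1}=(1-u_i^k)\xi_i^k,\qquad Ay^{k+1}=g(x^{k+1}),\qquad \xi_i^{k+1}y_i^{k+1}=\lambda_ku_i^k(1-u_i^k), \tag{1.4}$$

$$F(x^k)-F(x^{k+1})=\lambda_k\mu_k^2+\tfrac12(d^k)^TQd^k\ge\tfrac12\lambda_k\mu_k^2 . \tag{1.5}$$

A *multiplier* at a feasible point $x^*$ is a vector $y\ge0$ with $Ay=g(x^*)$ and $y^T\xi(x^*)=0$. We call $x^*$ a *weak second-order point* if it has a multiplier and

$$h^TQh\ge0\quad\text{whenever } a_i^Th=0\text{ for all } i \text{ with } \xi_i(x^*)=0 . \tag{1.6}$$

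For convex $F$ these points are exactly the optimal solutions. The *analytic center* of the multipliers at $x^*$ is the multiplier that maximizes $\sum\log y_i$, the sum being over the coordinates that do not vanish on all multipliers.

**THEOREM 1.1**

Assume (A1) and $0<\mu_{\min}\le\mu_{\max}<3\sqrt2/5$. From any interior starting point, one of the following occurs.

(I) The algorithm stops at a minimizer of $F$ over $\mathbb R^n$.

(II) $F(x^k)\to-\infty$.

(III) $\sum_k(\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|)<\infty$. The limit $x^*$ of $x^k$ is a weak second-order point, and the limit of $y^k$ is the analytic center of the multipliers at $x^*$.

**THEOREM 1.2**

Assume (A1) and $0<\mu_{\min}\le\mu_{\max}<1$, and suppose that the algorithm does not stop. If $\{x^k\}$ converges, its limit is a weak second-order point. The sequence does converge if $Q\succeq0$ and $\{F(x^k)\}$ is bounded below.

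The last assertion recovers the primal convergence theorem of [9].

**THEOREM 1.3**

For every $\mu\in(3\sqrt2/5,1)$ there are $R>0$ and an interior starting point for the problem

$$\text{minimize } x_1(1+x_3)+x_2(1-x_3),\qquad\text{subject to } 0\le x_1,x_2\le1,\ -R\le x_3\le R, \tag{1.7}$$

such that, with $\mu_k\equiv\mu$, every subproblem has a unique solution and $\{x^k\}$ has exactly two accumulation points.

## 2. Preliminaries

An index set used as a subscript selects entries of a vector or columns of $A$. The letter $C$ denotes positive constants that may depend on the problem and the run, but not on $k$. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$. Estimates involving $k$ are asserted for all sufficiently large $k$. When $k$ is omitted, a superscript $+$ refers to iteration $k+1$.

**LEMMA 2.1**

Let finitely many systems of linear equations be given. If a point satisfies one of them with a sufficiently small residual $r$, then that system has a solution within distance $C\|r\|$ of the point.

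*Proof*

The residual of an inconsistent system is bounded away from zero. For a consistent system, apply the pseudoinverse of its matrix to $r$. □

**LEMMA 2.2**

Let $U\subseteq\mathbb R^n$ be a subspace and $B$ a linear map defined on $U$. If $h\in U$ is $\langle\cdot,\cdot\rangle_k$-orthogonal to $\ker B$, then $\|h\|\le C\|Bh\|$, where $C$ depends only on $A$, $U$ and $B$.

*Proof*

We use the theorem of Dikin [4], Stewart [12] and Todd [14]: if $W$ has full column rank, then $(W^T\Delta W)^{-1}W^T\Delta$ is bounded over all positive diagonal matrices $\Delta$. Take $W=A^TV$, where the columns of $V$ are a basis of $\ker B$. It follows that the $\langle\cdot,\cdot\rangle_k$-orthogonal projections $\Pi_k$ onto $\ker B$ are uniformly bounded. Choose $h_0\in U$ with $Bh_0=Bh$ and $\|h_0\|\le C\|Bh\|$. Then $h=h_0-\Pi_kh_0$. □

The critical step-size comes from the next lemma. For $u\in\mathbb R^N$ with $\|u\|<1$, let $\alpha$ and $\gamma$ be the arithmetic and geometric means of the numbers $1-u_i$, and put

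$$v=\sum_i(1-u_i-\alpha)^2,\qquad \Xi(u)=\Big(\frac\alpha\gamma-1\Big)\sum_iu_i(1-u_i). \tag{2.1}$$

**LEMMA 2.3**

(a) For each $N$ and each $\mu<3\sqrt2/5$ there is $\rho<3/4$ such that $\Xi(u)\le\rho v$ whenever $\|u\|\le\mu$.

(b) If $\|u\|<1$ and $\min_iu_i\le0$, then $\Xi(u)\le0.9\,v$.

*Proof*

Put $a=\sum_i u_i-1$ and $\delta=1-\|u\|^2$, so that $\sum_i u_i(1-u_i)=a+\delta$. We may assume $N\ge2$, $v>0$ and $a+\delta>0$, since otherwise $\Xi(u)\le0$. Define $t>0$, $w$ and $W$ by

$$t^2=\frac{(N-1)v}{N\alpha^2},\qquad w=1-t^2,\qquad W=N\alpha^2w .$$

Expansion gives $W=a^2+(N-1)\delta>0$, so $t<1$.

We first derive a product bound that goes back to Karmarkar [8]. Write $1-u_i=\alpha(1-e_i)$. The vector $e$ has the same sum, namely zero, and the same sum of squares as $(t,-\frac t{N-1},\ldots,-\frac t{N-1})$. The Cauchy–Schwarz inequality gives $e_i\le t$. Let $P$ be the quadratic polynomial that interpolates $\log(1-z)$ at $z=t$ and, together with its derivative, at $z=-t/(N-1)$. The third derivative of $\log(1-z)$ is negative, so $\log(1-z)\ge P(z)$ for $z\le t$. Summing over $z=e_i$ gives

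$$(\gamma/\alpha)^N\ge(1-t)\Big(1+\frac t{N-1}\Big)^{N-1}\ge w .$$

Consequently,

$$\frac{\Xi(u)}v\le\frac{(N-1)(a+\delta)}{N\alpha^2}\cdot\frac{w^{-1/N}-1}{1-w}\le\frac{(N-1)(a+\delta)}{NW}, \tag{2.2}$$

where the second inequality uses $w^{-1/N}-1\le(w^{-1}-1)/N$.

(a) The last member of (2.2) is less than 3/4 exactly when

$$3Na^2-4(N-1)a+(N-1)(3N-4)\delta>0 . \tag{2.3}$$

If $\|u\|<3\sqrt2/5$, then $\delta>7/25$. For $N=2$ we also have $a<1/5$, so $6a^2-4a>-14/25$ and (2.3) holds. For $N\ge3$, the first two terms of (2.3) sum to more than $-\frac43(N-1)$, and the third exceeds $\frac75(N-1)$. The last member of (2.2) is therefore less than 3/4 on the compact ball $\|u\|\le\mu$, where it is continuous. This proves (a).

(b) If $N=2$, then $a<0$, and (2.2) gives the bound 1/2. Let $N\ge3$. Then $\sum_iu_i\le\sqrt{N-1}$, so $\alpha\ge1-\sqrt2/3$. Also $W-(a+\delta)^2=\delta\sum_i(1-u_i)^2\ge0$. Writing $w=z^6$ with $z>0$, we obtain $a+\delta\le\sqrt N\alpha z^3$ and $w^{-1/N}-1\le\frac3N(z^{-2}-1)$. Since $1+z^2+z^4\ge\frac34+2z^2\ge\sqrt6\,z$, the first inequality of (2.2) yields

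$$\frac{\Xi(u)}v\le\frac{3(N-1)}{N^{3/2}\alpha}\cdot\frac z{1+z^2+z^4}\le\frac{2/\sqrt3}{(1-\sqrt2/3)\sqrt6}<0.9 .\qquad\square$$

## 3. Asymptotic behavior of the sequence

In this section $\mu_{\max}<1$ is arbitrary. We assume that the algorithm does not stop and that $F^*=\lim F(x^k)$ is finite. The iterates are not assumed to be bounded. By (1.5), the numbers

$$D_k=\sum_{j\ge k-1}\lambda_j$$

are finite and tend to zero. Our aim is to prove that each slack is either comparable to $D_k$ or exponentially larger than $D_k$.

The first lemma is essentially Tseng's linear convergence theorem [15]. We prove it in the form that we need.

**LEMMA 3.1**

We have $F(x^k)-F^*=O(\lambda_{k-1})$ and $D_k\asymp\lambda_{k-1}$. Moreover, $D_{k+1}\le\theta D_k$ for some $\theta\in(0,1)$.

*Proof*

Let $I=\{i:\xi^k_i\le\sqrt{\lambda_{k-1}}\}$. By (1.4), $|y_i^k|\le2\sqrt{\lambda_{k-1}}$ for $i\notin I$. By lemma 2.1, $(x^k,y^k)$ is within $O(\sqrt{\lambda_{k-1}})$ of a solution $(\bar x,\bar y)$ of

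$$g(x)=Ay,\qquad\xi_I(x)=0,\qquad y_i=0\quad(i\notin I). \tag{3.1}$$

Any two pairs satisfying the first equation obey $F(x)-F(x')=\frac12(y+y')^T(\xi(x)-\xi(x'))$. Hence $F$ is constant on the solutions of (3.1). With $\bar\xi=\xi(\bar x)$, the same identity gives

$$F(x^k)-F(\bar x)=\sum_{i\in I}y_i^k\xi_i^k+\sum_{i\notin I}y_i^k(\xi_i^k-\bar\xi_i)-\tfrac12(y^k-\bar y)^T(\xi^k-\bar\xi)=O(\lambda_{k-1}).$$

Only finitely many values $F(\bar x)$ can occur, so $F(\bar x)=F^*$ for large $k$. By (1.5), $\lambda_{k-1}\le D_k\le\lambda_{k-1}+C(F(x^k)-F^*)\le C\lambda_{k-1}$. Finally, $D_{k+1}=D_k-\lambda_{k-1}$. □

Put $\xi_0^k=1$. The *scales* at iteration $k$ are the $2m+2$ numbers

$$\xi_j^k,\qquad D_k/\xi_j^k\qquad(0\le j\le m).$$

Let $J\ne\emptyset$ and $J'$ be disjoint subsets of $\{1,\ldots,m\}$, and let $0<\epsilon<1$. We call $(J,J')$ *$\epsilon$-isolated at $k$* if the scales $\xi_j^k$ $(j\in J)$ and $D_k/\xi_j^k$ $(j\in J')$ lie in an interval $[t_1,t_2]$ with $t_1>0$, and none of the remaining scales lies in $[\epsilon t_1,t_2/\epsilon]$. In the next two lemmas,

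$$f_k=\sum_{j\in J}\xi_j^ky_j^k ,$$

and the constants do not depend on $\epsilon$.

**LEMMA 3.2**

If $(J,J')$ is $\epsilon$-isolated at $k$, then

$$f_k=\sum_{j\in J'}\xi_j^ky_j^k+O(\epsilon D_k),\qquad f_k-f_{k+1}\ge\tfrac12\lambda_k\|u_J^k\|^2-C\epsilon D_k. \tag{3.2}$$

*Proof*

We homogenize the problem. Let $\mathscr L$ be the linear space of pairs $(p,q)$, both indexed by $0,\ldots,m$, such that for some $x\in\mathbb R^n$

$$p_i=a_i^Tx-p_0b_i\ \ (i\ge1),\qquad\sum_{i\ge1}q_ia_i=Qx+p_0c,\qquad q_0=\sum_{i\ge1}b_iq_i+c^Tx-2p_0F^* .$$

For two elements of $\mathscr L$ we have

$$p^Tq'=x^TQx'+p_0'c^Tx+p_0c^Tx'-2p_0p_0'F^*=p'^Tq . \tag{3.3}$$

Together with (1.3), this gives

$$p^Tq+\lambda\sum_{i\ge1}(p_i/\xi_i)^2\ge0\qquad\text{if }(p,q)\in\mathscr L,\ p_0=0. \tag{3.4}$$

Each $(\xi^k,y^k)$ extends to an element $z^k\in\mathscr L$ with $\xi_0^k=1$. By (3.3), $\sum_{i=0}^m\xi_i^ky_i^k=2(F(x^k)-F^*)$, so $y_0^k=O(D_k)$.

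Assign the scale $\xi_i$ to the coordinate $p_i$ and the scale $D/\xi_i$ to $q_i$. For $w=(p,q)$, let $|w|$ be the largest ratio of the modulus of a coordinate to its scale. Then $|z|$ and $|z^+|$ are $O(1)$, and $|p^Tq'|\le(m+1)D|w||w'|$.

Let $T$ be the projection that retains the coordinates $p_J,q_{J'}$, and let $T'$ retain $p_{J'},q_J$. We claim that, for $w\in\mathscr L$, both $Tw$ and $T'w$ are within $O(\epsilon|w|)$ of $\mathscr L$ in the norm $|\cdot|$.

Let $t$ be $\epsilon t_1$ or $t_2$. Among the elements of $\mathscr L$ that agree with $w$ on all coordinates of scale at most $t$, let $w_t$ have the least Euclidean norm. There are finitely many sets of coordinates, so $\|w_t\|\le Ct|w|$. The other coordinates have scale at least $t/\epsilon$, and hence contribute $O(\epsilon|w|)$ to $|w_t|$. Thus $w_{t_2}-w_{\epsilon t_1}$ approximates $Tw$ as claimed. The map $t\mapsto D/t$ exchanges the scales of $p_i$ and $q_i$, so the same argument applies to $T'$.

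Apply (3.3) to $w'$ and the approximation of $Tw$. This gives

$$p_J^Tq_J'=(p'_{J'})^Tq_{J'}+O(\epsilon D)\qquad\text{for } w,w'\in\mathscr L,\quad |w|,|w'|=O(1). \tag{3.5}$$

The choice $w=w'=z$ proves the first assertion.

Now let $w=(p,q)=z-z^+$, so that $p_i=\xi_iu_i$ for $i\ge1$. Approximate $(T+T')w$ by an element of $\mathscr L$. The coordinate $p_0$ of this element is $O(\epsilon)$, and we make it zero by subtracting an $O(\epsilon)$ multiple of $z$. Then (3.4), together with (3.5) for $w'=w$, gives

$$2p_J^Tq_J+\lambda(\|u_J\|^2+\|u_{J'}\|^2)\ge-C\epsilon D .$$

On the other hand, $f-f^+=p_J^Ty_J^++(\xi_J^+)^Tq_J+p_J^Tq_J$. The first term equals $\lambda\|u_J\|^2$. By (3.5), the second equals $p_{J'}^Ty^+_{J'}+O(\epsilon D)=\lambda\|u_{J'}\|^2+O(\epsilon D)$. The second assertion follows. □

Put $X_i(k)=\log(D_k/\xi_i^k)$ and $\Lambda=-\log(1-\mu_{\max})$. Then $|\log(\xi_i^{k+1}/\xi_i^k)|\le\Lambda$ and $X_i(k+1)\le X_i(k)+\Lambda$.

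**LEMMA 3.3**

There are constants $C_1,C>0$ with the following property. If $(J,J')$ is $\epsilon$-isolated at $k,\ldots,k+K$ and $i\in J$, then

$$X_i(k+1)-X_i(k)\le\tfrac12\log\theta-C_1\sum_{j\in J'}\log\frac{\xi_j^k}{\xi_j^{k-1}}+C(\epsilon+\theta^K). \tag{3.6}$$

*Proof*

Sum the inequality in (3.2) over $k,\ldots,k+K$. Using $f_j=O(D_j)$ and lemma 3.1, we get

$$f_k\ge\tfrac12\lambda_k(u_i^k)^2-C(\epsilon+\theta^K)D_k .$$

By (1.4), $\xi_j^ky_j^k\le\lambda_{k-1}u_j^{k-1}\le-\lambda_{k-1}\log(\xi_j^k/\xi_j^{k-1})$. Put $r=D_{k+1}/D_k\asymp\lambda_k/\lambda_{k-1}$. The identity in (3.2) now gives

$$-\sum_{j\in J'}\log\frac{\xi_j^k}{\xi_j^{k-1}}\ge C^{-1}r(u_i^k)^2-C(\epsilon+\theta^K). \tag{3.7}$$

The left side of (3.6) equals $\log r-\log(1-u_i^k)$ and is at most $\Lambda$. If it exceeds $\frac12\log\theta$, then $r>\sqrt\theta(1-\mu_{\max})$, and also $u_i^k>1-\sqrt\theta$ because $r\le\theta$. In all cases, therefore, it is at most $\frac12\log\theta+Cr(u_i^k)^2$. Combine this with (3.7). □

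**LEMMA 3.4**

There is a set $E\subseteq\{1,\ldots,m\}$ such that, after increasing $\theta<1$ if necessary,

$$\xi_i^k\asymp D_k\quad(i\in E),\qquad D_k/\xi_i^k=O(\theta^k)\quad(i\notin E). \tag{3.8}$$

In particular, $\{y^k\}$ is bounded and $y_i^k=O(\theta^k)$ for $i\notin E$.

*Proof*

It suffices to find an integer $l\ge1$ such that, for all $i\ge1$,

$$k\ge l^2\text{ and }|X_i(k)|\ge l^2\quad\Longrightarrow\quad X_i(k+l)\le X_i(k)-1. \tag{3.9}$$

Indeed, $X_i$ increases by at most $\Lambda$ per step, so (3.9) shows that it is bounded above. If $X_i(k)\le-l^2$ for some $k\ge l^2$, then (3.9) applies repeatedly, and $X_i$ tends to $-\infty$ at least linearly. Otherwise $X_i$ is bounded. This gives (3.8), and the assertions on $y^k$ follow from $|y_i^k|\le2D_k/\xi_i^k$.

Suppose that no such $l$ exists. Then, for a fixed $i$ and infinitely many $l$, there is $k_l\ge l^2$ with

$$|X_i(k_l)|\ge l^2,\qquad X_i(k_l+l)>X_i(k_l)-1 .$$

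We rescale time as in the fluid limit method of queueing theory [2]. For $t\in[0,1]$ put $k_l(t)=k_l+\lfloor tl\rfloor$ and

$$\eta_j^l(t)=\frac1l\log\frac{\xi_j^{k_l(t)}}{\xi_j^{k_l}},\qquad\delta^l(t)=\frac1l\log\frac{D_{k_l(t)}}{D_{k_l}} .$$

The functions $\delta^l$ are nonincreasing, and $\delta^l(1)\ge\eta_i^l(1)-1/l\ge-\Lambda-1$. By the theorems of Arzelà–Ascoli and Helly, along a subsequence each $\eta_j^l$ converges uniformly to a Lipschitz function $\eta_j$, and $\delta^l$ converges pointwise to a nonincreasing function $\delta$. We have $\eta_0=0$, and $\delta'\le\log\theta<0$ wherever the derivative exists. Since $\delta$ is nonincreasing, the function $\chi=\delta-\eta_i$ satisfies

$$0\le\chi(1)-\chi(0)\le\int_0^1\chi'(t)\,dt .$$

We obtain a contradiction by proving $\chi'<0$ almost everywhere.

For each of the $2m+2$ scales $\sigma$, consider $l^{-1}\log(\sigma/\xi_i)$ at iteration $k_l(t)$. Along a further subsequence, it converges to a function $\zeta_\sigma(t)$. This function is either identically $+\infty$, identically $-\infty$, or finite. In the finite case it differs by a constant from $\eta_j-\eta_i$ if $\sigma=\xi_j$, and from $\chi-\eta_j$ if $\sigma=D/\xi_j$. For $\sigma=D/\xi_0$ it is infinite, because $|X_i(k_l)|\ge l^2$.

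The zeros at which a function has a nonzero derivative are isolated, hence countable. So, for almost every $t\in(0,1)$, the functions $\delta$ and $\eta_j$ are differentiable at $t$, and $\zeta_\sigma(t)=0$ implies $\zeta_\sigma'(t)=0$. Fix such a $t$, and define subsets of $\{0,\ldots,m\}$ by

$$J=\{j:\zeta_{\xi_j}(t)=0\},\qquad J'=\{j:\zeta_{D/\xi_j}(t)=0\}.$$

Then $i\in J$ and $0\notin J'$. At $t$ we have $\eta_j'=\eta_i'$ for $j\in J$, and $\eta_j'=\chi'$ for $j\in J'$.

If $0\in J$, then $\eta_i'=0$, so $\chi'=\delta'<0$. If $J\cap J'\ne\emptyset$, then $\eta_i'=\chi'$, so $\chi'=\delta'/2<0$.

In the remaining case, $J$ and $J'$ are disjoint subsets of $\{1,\ldots,m\}$. Choose $\kappa>0$ such that every nonzero $|\zeta_\sigma(t)|$ exceeds $3\kappa$. The limit functions are continuous at $t$, each $\delta^l$ is monotone, and the $\eta_j^l$ converge uniformly. Hence there is $h_0>0$ such that, for large $l$, the following holds at all iterations from $k_l(t)$ to $k_l(t+h_0)$: the scales with $\zeta_\sigma(t)=0$ satisfy $|\log(\sigma/\xi_i)|\le\kappa l$, and the others satisfy $|\log(\sigma/\xi_i)|>2\kappa l$. Thus $(J,J')$ is $e^{-\kappa l}$-isolated at these iterations.

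For $0<h<h_0$, sum (3.6) over $k_l(t)\le k<k_l(t+h)$ with $K=\lfloor(h_0-h)l\rfloor$. Dividing by $l$ and letting $l\to\infty$, we find

$$\chi(t+h)-\chi(t)\le\tfrac h2\log\theta-C_1\sum_{j\in J'}\big(\eta_j(t+h)-\eta_j(t)\big).$$

Dividing by $h$ and letting $h\to0$ gives $(1+C_1|J'|)\chi'(t)\le\frac12\log\theta<0$, as required. □

**LEMMA 3.5**

We have $\|d^k\|\le C(\|Qd^k\|+\lambda_k)$. If $x^k\to x^*$, then (1.6) holds.

*Proof*

By (1.3), $d^k$ is $\langle\cdot,\cdot\rangle_k$-orthogonal to every $h$ with $Qh=0$ and $c^Th=0$. Lemma 2.2 gives $\|d^k\|\le C(\|Qd^k\|+|c^Td^k|)$. With $Q^\dagger$ the pseudoinverse of $Q$,

$$c^Td^k=-\lambda_k\mu_k^2-(Qx^{k+1})^TQ^\dagger Qd^k .$$

Since $Qx^{k+1}=Ay^{k+1}-c$ is bounded, the estimate follows.

For $h$ as in (1.6), $\|h\|_k$ is bounded. Let $k\to\infty$ in $h^TQh+\lambda_k\|h\|_k^2\ge0$. □

## 4. Proof of global convergence

We keep the assumptions of section 3 and suppose for now that $N=|E|\ge1$. Put $s=\xi_E$, $\pi=y_E$ and $\mathscr R=\operatorname{Im}A_E^T$. Let $\alpha_k,\gamma_k,v_k$ be the quantities of (2.1) for the vector $u_E^k$. Define

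$$\Gamma_k=\Big(\prod_{i\in E}s_i^k\Big)^{1/N},\qquad\omega^k=s^k/\Gamma_k,\qquad\varphi_k=(\pi^k)^T\omega^k .$$

The number $\varphi_k$ is our potential. When it is positive, $N\log\varphi_k$ is the local Karmarkar potential of [18], with the current dual estimate in place of a fixed cost vector.

The vectors $s^k$ lie in a fixed translate of $\mathscr R$ and tend to zero, so they lie in $\mathscr R$. By lemmas 3.1 and 3.4,

$$\lambda_k\asymp D_{k+1}\asymp s_i^{k+1}\asymp s_i^k\asymp\Gamma_k=O(\theta^k).$$

Thus $\omega_i^k\asymp1$, and $\varphi_k$ is bounded. We also have $\Gamma^+=\gamma\Gamma$ and $1-\mu_{\max}\le\gamma\le\alpha\le2$.

The numbers $1-u_i$ $(i\in E)$, and hence $\gamma$, are within $\sqrt v$ of $\alpha$. Moreover, $\sum_{i\in E}(1-u_i-\gamma)^2\ge v$. Using $\omega_i^+/\omega_i=(1-u_i)/\gamma$ and (1.4), we obtain

$$\|\omega^+-\omega\|\asymp\sqrt v,\qquad\pi_i^+\omega_i^+=\varphi^+/N+O(\sqrt v). \tag{4.1}$$

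The vector $\bar p=\alpha s-s^+\in\mathscr R$ satisfies $\|[s]^{-1}\bar p\|^2=v$ and $\bar p^T\pi^+=\lambda v$. Since $\omega=(\bar p+s^+)/(\alpha\Gamma)$, we have the exact identity

$$\varphi-\varphi^+=\frac\lambda{\alpha\Gamma}\big(v-\Xi(u_E)\big)-\omega^T(\pi^+-\pi). \tag{4.2}$$

The last term accounts for the change of the gradient. We shall see that it costs at most a quarter of the term containing $v$. This is why lemma 2.3(a) involves the number 3/4.

*Proof of theorem 1.1*

Suppose that neither (I) nor (II) occurs. If $E=\emptyset$, then $y^k=O(\theta^k)$, and we pass directly to step (6). Otherwise we proceed as follows.

**(1)** *Reduction to a fixed subspace.* Let

$$Z=\{x:\xi_E(x)=0,\ g(x)\in\operatorname{Im}A_E\},\qquad U=\{h:A_E^Th=0,\ Qh\in\operatorname{Im}A_E\}.$$

Fix a linear map $M:U\to\mathbb R^E$ with $Qh=A_EMh$. Let $h^k$ be the $\langle\cdot,\cdot\rangle_k$-orthogonal projection of $d^k$ onto $U$, so that $\|h^k\|_k<1$. We claim that, for all $h\in U$ and $p\in\mathscr R$,

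$$\lambda\langle h,h^k\rangle_k=-(s^+)^TMh, \tag{4.3}$$

$$p^T(\pi^+-\pi)=p^TMh^k+O(\theta^k\|p\|), \tag{4.4}$$

$$|p^TMh|\le\lambda(1+C\theta^k)\,\|[s]^{-1}p\|\,\|h\|_k . \tag{4.5}$$

By lemmas 2.1 and 3.4, $Z$ is nonempty and $\operatorname{dist}(x^k,Z)=O(\theta^k)$. For $\bar x\in Z$ we have $g(x^+)^Th=(x^+-\bar x)^TQh=(s^+)^TMh$. Hence (1.3) gives (4.3).

Since $Z$ is a translate of $U$, we have $\operatorname{dist}(d^k,U)=O(\theta^k)$. Apply lemma 2.2 on $\mathbb R^n$, with $B$ the Euclidean projection onto $U^\perp$. It gives $\|d^k-h^k\|=O(\theta^k)$, and therefore

$$A_E(\pi^+-\pi)=Qd^k+O(\theta^k)=A_EMh^k+O(\theta^k).$$

Write $p=A_E^Te$ with $\|e\|\le C\|p\|$. Multiplication by $e^T$ proves (4.4).

For (4.5), normalize so that $\|[s]^{-1}p\|=\|h\|_k=1$. Then $\|e\|=O(\lambda)$, and (3.8) gives $a_i^Te/\xi_i=O(\theta^k)$ for $i\notin E$. Thus $\|e\pm h\|_k^2=2+O(\theta^k)$. Also $h^TQh=0$, $e^TQh=p^TMh$ and $e^TQe=O(\lambda^2)$. Now (4.5) follows from $(e\pm h)^T(Q+\lambda G)(e\pm h)\ge0$.

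**(2)** *We have $\sum_k(v_k+\|h^k\|_k^2+|\varphi_{k+1}-\varphi_k|)<\infty$, and $\varphi^*=\lim\varphi_k$ is positive.*

Take $\rho<3/4$ from lemma 2.3(a) with $\mu=\mu_{\max}$. Substituting (4.4) and (4.3) into (4.2), we get

$$\varphi-\varphi^+\ge\frac\lambda{\alpha\Gamma}\Big((1-\rho)v-\frac{\bar p^TMh^k}\lambda+\|h^k\|_k^2\Big)-C\theta^k . \tag{4.6}$$

By (4.5), the expression in large parentheses is at least

$$(1-\rho)v-\sqrt v\,\|h^k\|_k+\|h^k\|_k^2-C\theta^k .$$

Since $1-\rho>1/4$, this quadratic form in $(\sqrt v,\|h^k\|_k)$ is positive definite. The boundedness of $\varphi_k$ now gives the asserted summability.

By (1.4), $\varphi^+=(\lambda/\Gamma^+)(N\alpha(1-\alpha)-v)$. If $\varphi^*\le0$, then $\liminf\gamma_k=\liminf\alpha_k\ge1$. This contradicts $\Gamma_k=O(\theta^k)$.

**(3)** *The sequences $\pi^k$ and $\omega^k$ converge to positive vectors $\pi^*$ and $\omega^*\in\mathscr R$ with $\pi_i^*\omega_i^*=\varphi^*/N$.*

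For $I\supseteq E$ put $U_I=\{h\in U:A_I^Th=0\}$, and define the affine set

$$Y_I=\{\pi\in\mathbb R^E:\ \xi_I(x)=0\text{ and }g(x)=A_E\pi\text{ for some }x\}.$$

If $\pi,\pi'\in Y_I$, then $A_E(\pi-\pi')=A_EMh$ for some $h\in U_I$. Hence, for $p\in\mathscr R$,

$$p^TMh=0\text{ for all }h\in U_I\quad\Longrightarrow\quad p^T\pi\text{ is constant on }Y_I . \tag{4.7}$$

Take a subsequence along which $(\pi^{k+1},\omega^{k+1})\to(\bar\pi,\bar\omega)$ and each $\xi_i^k$ has a limit in $[0,\infty]$. Let $I$ be the set of indices for which this limit is zero. Lemma 2.1 gives $\bar\pi\in Y_I$, and (4.1) gives $\bar\pi_i\bar\omega_i=\varphi^*/N$.

For $h\in U_I$, the norm $\|h\|_k$ is bounded along the subsequence. So (4.3) and $\|h^k\|_k\to0$ imply $\bar\omega^TMh=0$. By (4.7), $\sum_i\pi_i/\bar\pi_i$ is constant on $Y_I$. Thus $\bar\pi$ is the unique maximizer of the strictly concave function $\sum_i\log\pi_i$ on the positive part of $Y_I$.

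It follows that the bounded sequence $\pi^k$ has finitely many accumulation points. By (4.1),

$$\|\pi^{k+1}-\pi^k\|\le C\big(|\varphi_{k+1}-\varphi_k|+\sqrt{v_k}+\sqrt{v_{k-1}}\big), \tag{4.8}$$

and the right side tends to zero. Hence $\pi^k$ converges, and by (4.1) so does $\omega^k$.

To obtain finite length from (4.8), we need $\sum_k\sqrt{v_k}<\infty$, which is stronger than step (2). Put

$$\epsilon_k=\|\omega^k-\omega^*\|,\qquad \ell_k=(\omega^*)^T(\pi^k-\pi^*).$$

Using (4.3), split $h^k=h_1+h_2$, where $h_1,h_2\in U$ are defined by

$$\lambda\langle h,h_1\rangle_k=-\Gamma^+(\omega^*)^TMh,\qquad\lambda\langle h,h_2\rangle_k=-\Gamma^+(\omega^+-\omega^*)^TMh\qquad(h\in U).$$

Let $\kappa_k=\|h_1\|_k^2$ and $L_k=\sum_{j\ge k}\kappa_j$.

**(4)** *We have $L_k=O(1/k)$.*

The vector $h_1$ is an affine scaling step for a fixed linear function, and we treat it in the manner of Tseng and Luo [16]. Lemma 2.2 with $Bh=(\omega^*)^TMh$ gives $\|h_1\|\le C|(\omega^*)^TMh_1|$. Hence

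$$\|h_1\|=O(\kappa_k),\qquad\langle h_1,h_2\rangle_k=O(\epsilon_{k+1}\kappa_k). \tag{4.9}$$

By (4.4),

$$\ell_k-\ell_{k+1}=\frac\lambda{\Gamma^+}\langle h^k,h_1\rangle_k+O(\theta^k)=\frac\lambda{\Gamma^+}\kappa_k\big(1+O(\epsilon_{k+1})\big)+O(\theta^k). \tag{4.10}$$

Since $\ell_k\to0$, summation gives $L_k\le C(|\ell_k|+\theta^k)$. In particular, $\kappa_k\to0$.

Let $I=E\cup\{i:\xi_i^k\le K\sqrt{\kappa_k}\}$, where $K$ is a constant. For $h\in U_I$,

$$|(\omega^*)^TMh|\le C\sqrt{\kappa_k}\,\|h\|_k\le(C/K)\|h\| ,$$

with $C$ independent of $K$. There are finitely many subspaces $U_I$. So, if $K$ is fixed large enough, this inequality forces $(\omega^*)^TM$ to vanish on $U_I$. By (4.7), $(\omega^*)^T\pi$ is then constant on $Y_I$.

By lemma 2.1, $Y_I$ is nonempty and $\operatorname{dist}(\pi^k,Y_I)=O(\sqrt{\kappa_k}+\theta^k)$. Only finitely many constants can occur and $\pi^k\to\pi^*$, so the constant equals $(\omega^*)^T\pi^*$ for large $k$. Thus $|\ell_k|\le C(\sqrt{\kappa_k}+\theta^k)$.

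The decreasing sequence $\tilde L_k=L_k+\theta^k$ therefore satisfies $\tilde L_k^2\le C(\tilde L_k-\tilde L_{k+1})$. This gives $1/\tilde L_{k+1}-1/\tilde L_k\ge C^{-1}$, and the assertion follows.

**(5)** *We have $V_k:=\sum_{j\ge k}v_j=O(k^{-2})$, and $\sum_k\sqrt{v_k}<\infty$.*

We remove the slowly converging part $\ell_k$ from the potential. Put

$$\Theta_k=\varphi_k-\varphi^*-\ell_k=(\pi^k)^T(\omega^k-\omega^*),$$

which tends to zero. In (4.6), estimate $\bar p^TMh_1$ by (4.9) and $\|\bar p\|=O(\lambda\sqrt v)$, and estimate $\bar p^TMh_2$ by (4.5). Here $\|h_2\|_k\le\|h^k\|_k+\sqrt{\kappa_k}$ is bounded. Since $\|h_2\|_k^2-\sqrt v\|h_2\|_k\ge-v/4$, the expression in large parentheses in (4.6) is at least

$$(\tfrac34-\rho)v_k+\kappa_k-C(\sqrt{v_k}+\epsilon_{k+1})\kappa_k-C\theta^k .$$

Now subtract (4.10). We have $\lambda/(\alpha\Gamma)-\lambda/\Gamma^+=O(\sqrt v)$, and $\sqrt{v_k}\le C(\epsilon_k+\epsilon_{k+1})$ by (4.1). Hence

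$$\Theta_k-\Theta_{k+1}\ge C^{-1}v_k-C(\epsilon_k+\epsilon_{k+1})\kappa_k-C\theta^k . \tag{4.11}$$

To bound $\Theta_k$ from above, put $t_i=\omega_i^*/\omega_i^k$. The product of the $t_i$ is 1, so

$$\sum_i(t_i-1)=\sum_i(t_i-1-\log t_i)\ge C^{-1}\epsilon_k^2 .$$

By (4.1) and $\varphi^*>0$,

$$\Theta_k=\sum_i\pi_i^k\omega_i^k(1-t_i)=-\frac{\varphi_k}N\sum_i(t_i-1)+O(\sqrt{v_{k-1}}\,\epsilon_k)\le Cv_{k-1}-C^{-1}\epsilon_k^2 . \tag{4.12}$$

Let $\bar\epsilon_k=\sup_{j\ge k}\epsilon_j$. Sum (4.11) from $k$ to infinity, and use (4.12) and step (4). The result is

$$V_k+\epsilon_k^2\le C\big(v_{k-1}+\bar\epsilon_k/k+\theta^k\big). \tag{4.13}$$

Applying (4.13) at every $j\ge k$ gives $\bar\epsilon_k^2\le C(V_{k-1}+\bar\epsilon_k/k+\theta^k)$, so $\bar\epsilon_k\le C(\sqrt{V_{k-1}}+1/k)$. Substitution into (4.13) yields

$$V_{k-1}\le C\big(v_{k-1}+\sqrt{V_{k-1}}/k+k^{-2}\big).$$

Hence $V_{k-1}\le C_2(v_{k-1}+k^{-2})$ for a constant $C_2>1$, and

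$$V_k=V_{k-1}-v_{k-1}\le(1-1/C_2)V_{k-1}+k^{-2}.$$

This implies $V_k=O(k^{-2})$. By the Cauchy–Schwarz inequality, $\sum_{k\le j<2k}\sqrt{v_j}=O(k^{-1/2})$. Summing over $k=1,2,4,\ldots$ proves the assertion.

**(6)** *Conclusion.* By (4.8), steps (2) and (5), and lemma 3.4, we have $\sum_k\|y^{k+1}-y^k\|<\infty$. Since $Qd^k=A(y^{k+1}-y^k)$, lemma 3.5 gives $\sum_k\|d^k\|<\infty$ and shows that (1.6) holds at the limit $x^*$.

The limit $y^*$ is positive on $E$ and zero elsewhere. Also $Ay^*=g(x^*)$ and $\xi_E(x^*)=0$. Thus $y^*$ is a multiplier at $x^*$.

Any multiplier $y$ at $x^*$ satisfies

$$y^T\xi^k=g(x^*)^T(x^k-x^*)=(y^*)^T\xi^k=O(D_k).$$

By (3.8), $y$ vanishes outside $E$. If $E=\emptyset$, the multiplier is therefore unique. Otherwise $(1/y_i^*)_{i\in E}$ is a multiple of $\omega^*\in\operatorname{Im}A_E^T$, which is the optimality condition for the analytic center. □

*Proof of theorem 1.2*

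Let $x^k\to x^*$. Then section 3 applies, and (1.6) holds by lemma 3.5. Any nonnegative accumulation point of the bounded sequence $y^k$ is a multiplier at $x^*$.

Suppose that there is none. Then $E\ne\emptyset$, and $\min_{i\in E}u_i^k<0$ for all large $k$. Since $A_E(\pi^{k+1}-\pi^k)\to0$ and $\omega^k\in\mathscr R$ is bounded, the last term of (4.2) tends to zero. Lemma 2.3(b) gives

$$\varphi_k-\varphi_{k+1}\ge C^{-1}v_k-o(1).$$

As $\varphi_k$ is bounded, the Cesàro means of $v_k$ tend to zero, and so do those of $\sqrt{v_k}$. Since $u_E^k$ has a negative entry, all its entries are at most $2\sqrt{v_k}$. Hence $\log\gamma_k\ge-C\sqrt{v_k}$, and $\liminf k^{-1}\log\Gamma_k\ge0$. This contradicts $\Gamma_k=O(\theta^k)$.

Finally, let $Q\succeq0$ and let $F^*$ be finite. By (1.5) and lemma 3.1, $\|Qd^k\|^2\le\|Q\|\,(d^k)^TQd^k=O(\theta^k)$. Lemma 3.5 shows that $x^k$ converges. □

## 5. Sharpness of the step-size

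*Proof of theorem 1.3*

We first omit the bounds $x_1,x_2\le1$ and construct an exact step

$$(1,r,z)\longmapsto(\beta r,\beta,-z),\qquad r>1,\quad 0<\beta<1/r,\quad z>0 . \tag{5.1}$$

At $(1,r,z)$ the metric is $G=\operatorname{diag}(1,r^{-2},H)$, where $H=(R-z)^{-2}+(R+z)^{-2}$. Every $H>0$ is attained by some $R>z$. The first equation of (1.3) reads

$$1-z=\lambda(1-\beta r),\qquad1+z=\lambda(r-\beta)/r^2,\qquad\beta(r-1)=2\lambda Hz . \tag{5.2}$$

Put $S=r+1/r$ and $a=\beta(S+1)-1$. Choose the parameters in the connected region

$$S>2,\qquad\frac1{S+1}<\beta<\frac1{S+1-1/S}. \tag{5.3}$$

The bounds on $\beta$ say that $0<a<\beta/S$, and they imply $\beta r<1$. The sum of the first two equations of (5.2) determines $\lambda>0$. Their difference and the third equation then give

$$z=\frac{\lambda(r-1)a}{2r}>0,\qquad H=\frac{\beta r}{\lambda^2a}>0 .$$

By a Schur complement, $Q+\lambda G\succ0$ is equivalent to $\lambda^2H>1+r^2=rS$, that is, to $a<\beta/S$. Therefore (5.1) is the unique solution of the subproblem whose radius satisfies

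$$\mu^2=(1-\beta r)^2+(1-\beta/r)^2+4z^2H=2-\beta(3S-2)+\beta^2(2S^2-S-4).$$

On the region (5.3), this function tends to $18/25$ as $(S,\beta)\to(2,2/5)$, and to 1 as $S\to\infty$. Hence every $\mu\in(3\sqrt2/5,1)$ occurs. For example, $r=2$ and $\beta=3/10$ give $z=1/33$ and $\mu^2=0.89$. Fix parameters $r_0,z_0,\beta,R$ that realize the given $\mu$.

We now restore the bounds $x_1,x_2\le1$. At the point $(\epsilon,\epsilon r,z)$, use the variables $\hat x=(x_1/\epsilon,x_2/\epsilon,x_3)$. Since $F(x)=\epsilon F(\hat x)$, the subproblem is to minimize $F(\hat x)$ over the ellipsoid with center $(1,r,z)$, radius $\mu$ and metric

$$\operatorname{diag}\Big(1+\frac{\epsilon^2}{(1-\epsilon)^2},\ \ \frac1{r^2}+\frac{\epsilon^2}{(1-\epsilon r)^2},\ \ \frac1{(R-z)^2}+\frac1{(R+z)^2}\Big).$$

These data are smooth in $(\epsilon,r,z)$ near $P_0=(0,r_0,z_0)$, and at $P_0$ they give the step (5.1). There $\lambda>0$, $d\ne0$ and $Q+\lambda G\succ0$. So the equations $g(\hat x)+\lambda Gd=0$ and $d^TGd=\mu^2$ have a nonsingular Jacobian in $(d,\lambda)$. By the implicit function theorem and (1.3), the subproblem has a unique solution $\hat x$ for $(\epsilon,r,z)$ near $P_0$, and this solution is smooth.

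Problem (1.7) is invariant under the reflection $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$. One iteration followed by this reflection is the smooth map

$$\Psi(\epsilon,r,z)=(\epsilon\hat x_2,\ \hat x_1/\hat x_2,\ -\hat x_3),\qquad\Psi(P_0)=P_0 .$$

We apply the stable manifold theorem for maps [7, section 5], in the following form. Let $V$ be the sum of the generalized eigenspaces of $\Psi'(P_0)$ for the eigenvalues of modulus less than 1. Then there is a $C^1$ manifold through $P_0$, tangent to $V$, whose forward orbits stay in a prescribed neighborhood of $P_0$ and converge to $P_0$. Neither hyperbolicity nor invertibility is required.

The row vector $(1,0,0)$ is a left eigenvector of $\Psi'(P_0)$ with eigenvalue $\beta\in(0,1)$, so it does not vanish on $V$. The manifold therefore contains a point with $\epsilon>0$. Started at the corresponding point, the algorithm satisfies $x^{2k}\to(0,0,z_0)$ and $x^{2k+1}\to(0,0,-z_0)$. □

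## 6. Concluding remark

Under (A1) alone, $3\sqrt2/5$ is the supremum of the fixed step-sizes below 1 for which every run with objective values bounded below converges. The limit satisfies necessary optimality conditions only, and we do not claim that it is a local minimizer. We have not decided whether the iterates converge at the step-size $3\sqrt2/5$ itself, or whether all accumulation points of a nonconvergent run must be stationary.
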